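# Finite Termination of Bregman Proximal Minimization with General Kernels and Stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact Bregman proximal method for a convex problem in $\mathbb R^n$ with a sharp minimum. The kernel $h$ may be any closed proper convex function, and the stepsizes need only have an infinite sum. A solution is reached in finitely many steps whenever some solution is interior to the domain of $h$. A unique solution is reached in finitely many steps if and only if $h$ has a subgradient there. The sum of the stepsizes used before termination is at most $K_n$ times the diameter of the generated subgradients of $h$, divided by the sharpness constant. If the objective is a norm of the residual of a consistent linear system, and one step of size $\bar c$ would reach a solution, then this sum is at most $M_n\bar c$. Both constants depend only on $n$. The best $K_n$ is doubly exponential and the best $M_n$ is triply exponential in $n$, even for smooth strongly convex kernels and constant stepsizes.

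**Key words.** Convex programming, proximal methods, Bregman functions, sharp minima, finite termination.

## 1 Introduction

Our subject is the convex program
$$f_*=\min\{f(x):x\in X\},\qquad X\subset\mathbb R^n, \tag{1.1}$$
with essential objective $f_X=f+\delta_X$ and solution set $X_*\ne\emptyset$. Its minimum is *sharp* [BuF93] if, for some $\alpha>0$,
$$f_X(x)\ge f_*+\alpha\operatorname{dist}(x,X_*)\quad\forall x. \tag{1.2}$$
Given a convex kernel $h$ and stepsizes $c_k>0$, *Bregman proximal minimization* (BPM) [CeZ92, ChT93] takes $x^{k+1}$ to minimize $f_X+D_h^k(\cdot,x^k)/c_k$, where
$$D_h^k(x,x^k)=h(x)-h(x^k)-\langle\gamma^k,x-x^k\rangle,\qquad \gamma^k\in\partial h(x^k).$$

For $h=|\cdot|^2/2$, sharpness is known to force finite termination [Ber82, Fer91, Roc76]. Each step that does not reach $X_*$ reduces the distance to it by at least $\alpha c_k$. Thus it suffices that $s_k=\sum_{j\le k}c_j$ become large, whether through one long step or many short ones.

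Kiwiel [Kiw95] established convergence of BPM for $B$-functions, which may be nonsmooth or singular, requiring of the stepsizes only that $s_k\to\infty$. His termination theorem [Kiw95, Thm 6.1] is narrower. It needs $h$ to be differentiable on the domain of $f_X$ and $\inf_kc_k>0$, because its proof shows that $(\gamma^k-\gamma^{k+1})/c_k\to0$. This suggests two questions. Does termination persist for general kernels and stepsizes? And how much can be lost when one terminating step is replaced by many short ones?

We obtain the following answers for the exact method under (1.2), with $h$ closed proper convex and $s_k\to\infty$.

1. The method terminates if $X_*$ meets the interior of the domain of $h$. In general, $\alpha s_N\le K_n\operatorname{diam}\{\gamma^1,\dots,\gamma^{N+1}\}$ as long as $x^{N+1}\notin X_*$. No Lipschitz constant of $f$ enters this bound.
2. If $X_*$ is affine, the method terminates iff a single sufficiently long step can reach $X_*$. For $X_*=\{z\}$ this means $\partial h(z)\ne\emptyset$. The equivalence can fail when $X_*$ is a half-line.
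3. Let $f_X(x)=\|Ax-\bar b\|$ for any norm and any consistent system $Ax=\bar b$. If one step of size $\bar c$ reaches $X_*$, then $s_N\le M_n\bar c$ as long as $x^{N+1}\notin X_*$.
4. The least valid constants in 1 and 3 satisfy
$$\log_2\log_2K_n^*=n+O(\log n),\qquad \log_2\log_2\log_2M_n^*=n+O(\log n). \tag{1.3}$$

One-step termination for a residual norm is the exact penalization property of [BuO04], and our subgradient condition in 2 is their source condition. With nonsmooth kernels, BPM is also called Bregman iteration [OBG05]. For least squares objectives, it has error estimates under source conditions [BRH07] and terminates for the $\ell_1$ kernel [YOGD08]. The influence of the kernel on explicit Bregman methods at sharp solutions is studied in [AIMM22].

Our proofs follow the convex hull of the remaining subgradients $\gamma^k,\gamma^{k+1},\dots$. The idea of monitoring such hulls comes from length bounds for steepest descent and self-contracted curves [MaP91, DDDL15]; see [StT17, DDD18] for extensions. These bounds are used in [RiL26] to prove termination of the ball-proximal method. We have no self-contractedness at our disposal, and rely instead on Lemmas 2.3 and 3.2.

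The basic inequalities are derived in §2, and an estimate for envelopes of affine functions in §3. Interior and boundary solutions are treated in §4 and §5, the latter with an application to multiplier methods. The lower bounds are constructed in §6. Two technical proofs are deferred to the Appendix.

We use the notation of [Kiw95]. Thus $C_h$ is the effective domain of $h$, $\mathring C_h$ is its interior, $h^*$ is the conjugate of $h$, and $\delta_X$ is the indicator of $X$. The norm $|\cdot|$, distances and diameters are Euclidean, with $\operatorname{dist}(\cdot,\emptyset)=\infty$. We write $t_\pm=\max\{\pm t,0\}$.

## 2 The exact BPM method

The following conditions are in force throughout.

**Assumption 2.1.** (i) $f_X$ is closed proper convex, $X_*\neq\emptyset$, and (1.2) holds.
(ii) $h$ is closed proper convex.
(iii) $c_k>0$ for all $k$.

A *run* is a finite or infinite sequence of pairs $(x^k,\gamma^k)$ such that
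$$\gamma^k\in\partial h(x^k),\qquad v^k:=\gamma^k-\gamma^{k+1}\in c_k\,\partial f_X(x^{k+1}). \tag{2.1}$$
This is the method of [Kiw95, §3] with zero errors. Conditions for the existence of runs are given in [Kiw95, Lem. 3.3]; our results apply to any run that exists. A run *terminates* if $x^k\in X_*$ for some $k$.

Our first lemma is standard (cf. [ChT93] and [Kiw95, Lem. 4.1]).

**Lemma 2.2.** *We have $f_X(x^{k+1})\le f_X(x^k)$ for all $k$, and*
$$\sum_{k=j}^l\langle v^k,x^{k+1}-x\rangle\le D_h^j(x,x^j)\qquad\forall x,\ \forall j\le l. \tag{2.2}$$

**Proof.** By (2.1) and the monotonicity of $\partial h$,
$$c_k[f_X(x^k)-f_X(x^{k+1})]\ge\langle v^k,x^k-x^{k+1}\rangle\ge0.$$
Since $x^{k+1}\in\partial h^*(\gamma^{k+1})$, we have $\langle v^k,x^{k+1}\rangle\le h^*(\gamma^k)-h^*(\gamma^{k+1})$. Hence the sum in (2.2) is at most
$$h^*(\gamma^j)-\langle\gamma^j,x\rangle+\langle\gamma^{l+1},x\rangle-h^*(\gamma^{l+1})\le h^*(\gamma^j)-\langle\gamma^j,x\rangle+h(x)=D_h^j(x,x^j).\quad\square$$

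Let $z^k$ be the Euclidean projection of $x^{k+1}$ on $X_*$, and let $e_k=f_X(x^{k+1})-f_*$. If $x^{N+1}\notin X_*$, then $e_k>0$ for $k=1{:}N$, and by (1.2)
$$\nu^k:=(x^{k+1}-z^k)/e_k\quad\text{satisfies}\quad|\nu^k|\le1/\alpha.$$
The next lemma shows that $\nu^j$ separates $\gamma^j$ from all its successors. It also limits their total backward motion along $\nu^j$, although $|v^k|/c_k$ may be arbitrarily large.

**Lemma 2.3.** *If $x^{N+1}\notin X_*$, then for $1\le j\le l\le N$,*
$$\langle\nu^j,\gamma^j-\gamma^{l+1}\rangle\ge c_j, \tag{2.3}$$
$$\sum_{k=j}^l\langle\nu^j,v^k\rangle_-\le\sum_{k=j}^lc_k. \tag{2.4}$$

**Proof.** By (2.1), $\langle v^k,x^{k+1}-z\rangle\ge c_ke_k$ for all $z\in X_*$. In particular, $\langle\nu^j,v^j\rangle\ge c_j$. For $k>j$ let $r_k=\langle v^k,x^{j+1}-x^{k+1}\rangle/e_j$. Then
$$r_k\le\langle\nu^j,v^k\rangle,\qquad r_k\le c_k(e_j-e_k)/e_j\le c_k,\qquad\sum_{k=j+1}^lr_k\ge0.$$
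The first two relations follow from (2.1). The third is (2.2), started at $j+1$, with $x=x^{j+1}$. The first and third give (2.3). Finally, summing over $k=j+1{:}l$,
$$\sum\langle\nu^j,v^k\rangle_-\le\sum(r_k)_-\le\sum(r_k)_+\le\sum c_k.\quad\square$$

## 3 Envelopes of affine functions

Let $Q=[-1,1]^d$ with $d\ge1$. For an integer $m\ge1$, let $S$ be the union of the $d(m+1)$ sections
$$\{\theta\in Q:\theta_i=-1+2j/m\},\qquad i=1{:}d,\quad j=0{:}m.$$
For a continuous convex function $\phi$ on $Q$, define $g(\phi)=\min_S\phi-\min_Q\phi\ge0$. The following fact is proved in the Appendix.

**Lemma 3.1.** *For every affine function $a$, $|g(\phi+a)-g(\phi)|\le2\|\nabla a\|_1/m$.*

**Lemma 3.2.** *Let $b_1,\dots,b_{N+1}$ be affine functions such that*
$$\sum_{k=1}^N\|\nabla b_k-\nabla b_{k+1}\|_1\le L,\qquad b_k-b_{N+1}\le B\ \text{ on }Q\quad(k=1{:}N+1).$$
*Suppose $\theta^k\in Q$ and $b_k(\theta^k)\ge b_l(\theta^k)+t_k$ whenever $k<l\le N+1$. Then*
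$$\sum_{k=1}^Nt_k\le\delta L+(12d/\delta)^{2^d-1}B\qquad\forall\delta\in(0,1]. \tag{3.1}$$

**Proof.** Let $u_k=\max_{l\ge k}b_l$, and for compact $A\subset Q$ let
$$H(A)=\sum_{k=1}^N\max_A(u_k-u_{k+1}).$$
Clearly $\sum t_k\le H(Q)$. We bound $H(Q)$ by the right side of (3.1), by induction on $d$. For $d=0$ the sum telescopes and $H(Q)\le B$.

Let $d\ge1$, $\phi_k=u_{k+1}-b_k$ and $\psi_k=u_k-b_k$. Then $\psi_k=(\phi_k)_+$ and $u_k-u_{k+1}=(\phi_k)_-$, so
$$\max_A(u_k-u_{k+1})=\min_A\psi_k-\min_A\phi_k.$$
Also $\phi_k=\psi_{k+1}+b_{k+1}-b_k$ and $\psi_{N+1}=0$. Hence Lemma 3.1 gives
$$H(Q)-H(S)=\sum_{k=1}^N[g(\phi_k)-g(\psi_k)]\le\sum_{k=1}^N[g(\psi_{k+1})-g(\psi_k)]+\frac{2L}m\le\frac{2L}m.$$

Take $m=\lceil4/\delta\rceil$. Then $S$ is a union of at most $6d/\delta$ cubes of dimension $d-1$, and $H$ is subadditive. Apply the induction hypothesis to each cube, with $\delta^2/(12d)$ in place of $\delta$, to get
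$$H(Q)\le\frac{\delta L}2+\frac{6d}\delta\Big[\frac{\delta^2L}{12d}+\Big(\frac{12d}\delta\Big)^{2^d-2}B\Big]\le\delta L+\Big(\frac{12d}\delta\Big)^{2^d-1}B.\quad\square$$

## 4 Termination for interior solutions

Let $R_N=\operatorname{diam}\{\gamma^1,\dots,\gamma^{N+1}\}$ and $Q=[-1,1]^n$. To apply Lemma 3.2 we need a bound on the length of $\{\gamma^k\}$. But (2.4) controls only the directions $\nu^j$ that have already occurred. We therefore measure length in coordinates that change along the run.

**Lemma 4.1.** *Let $\alpha=1$ and $x^{N+1}\notin X_*$. There are $n\times n$ matrices $W_k$ and points $\theta^k\in Q$ such that $\nu^k=W_k\theta^k$ for $k=1{:}N$, and*
$$\sum_{k=1}^N\epsilon_k\le\tfrac83\,4^n,\qquad\sum_{k=1}^N\|W_k^Tv^k\|_1\le5^n(s_N+4R_N), \tag{4.1}$$
*where $\epsilon_k=\max_{\theta\in Q}|(W_{k+1}-W_k)\theta|$ and $W_{N+1}=0$.*

**Proof.** We construct nested partitions of $\{1,\dots,N\}$ into intervals, called blocks of levels $0,\dots,n$. The only block of level $0$ is the whole set. Each block of level $i\ge1$ carries a vector $w_i$.

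Consider a block of level $i-1$. Let $\Pi_{i-1}$ project on the orthogonal complement of the vectors $w_1,\dots,w_{i-1}$ of the blocks containing it. Split it from left to right as follows. A block of level $i$ starting at $j$ receives $w_i=\Pi_{i-1}\nu^j$, and it extends as long as
$$|\Pi_{i-1}\nu^k|\le2|w_i|. \tag{4.2}$$

Each index $k$ thus receives mutually orthogonal vectors $w_1^k,\dots,w_n^k$. Their span contains $\nu^k$: either none of them vanishes, or (4.2) applies with $w_i=0$. By (4.2) again, $\nu^k=2\sum_i\theta_i^kw_i^k$ with $|\theta_i^k|\le1$. Let $W_k=2[w_1^k,\dots,w_n^k]$.

Let $\omega_i$ be the sum of $|w_i|$ over the blocks of level $i$. Within a block of level $i-1$, successive values of $|w_i|$ more than double. They are at most $1$ if $i=1$, and at most $2|w_{i-1}|$ if $i>1$. Hence $\omega_1\le2$ and $\omega_i\le4\omega_{i-1}$, so $\omega_i\le2\cdot4^{i-1}$. Since $\sum_k\epsilon_k\le4\sum_i\omega_i$, the first bound in (4.1) follows.

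On a block $\{j,\dots,l\}$ of level $i$ we have $w_i=\nu^j-2\sum_{r<i}\theta_r^jw_r$. Using $|t|=t+2t_-$ and (2.4), we get
$$\sum_{k=j}^l|\langle w_i,v^k\rangle|\le R_N|w_i|+2\sum_{k=j}^lc_k+4\sum_{r<i}\sum_{k=j}^l|\langle w_r,v^k\rangle|.$$
Let $\Lambda_i=\sum_{r\le i}\sum_{k=1}^N|\langle w_r^k,v^k\rangle|$. Summing over the blocks of level $i$ yields
$$\Lambda_i\le5\Lambda_{i-1}+2s_N+2\cdot4^{i-1}R_N,\qquad\Lambda_0=0.$$
Therefore $2\Lambda_n\le5^n(s_N+4R_N)$, which is the second bound. $\square$

**Theorem 4.2.** *If $x^{N+1}\notin X_*$, then $\alpha s_N\le K_nR_N$, where $K_n=(24n5^n)^{2^n}$.*

**Proof.** Replacing $f$ by $f/\alpha$ and $c_k$ by $\alpha c_k$, we may assume $\alpha=1$. With $R=R_N$ and the objects of Lemma 4.1, define
$$b_k(\theta)=\sum_{j=k}^N\big[\langle W_j\theta,v^j\rangle+R\epsilon_j\big],\qquad b_{N+1}=0.$$
For $k\le l\le N$, summation by parts gives
$$\sum_{j=k}^l\langle W_j\theta,v^j\rangle=\langle W_k\theta,\gamma^k-\gamma^{l+1}\rangle+\sum_{j=k}^{l-1}\langle(W_{j+1}-W_j)\theta,\gamma^{j+1}-\gamma^{l+1}\rangle.$$
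On $Q$, the last sum is at most $R\sum_{j=k}^l\epsilon_j$ in absolute value. Hence (2.3) yields $b_k(\theta^k)-b_{l+1}(\theta^k)\ge c_k$. Since $|W_k\theta|\le\sum_j\epsilon_j$, we also have $b_k\le3R\sum_j\epsilon_j\le8\cdot4^nR$ on $Q$.

Now Lemma 3.2 with $\delta=5^{-n}/2$ and (4.1) give
$$s_N\le\tfrac12s_N+2R+8\cdot4^n(24n5^n)^{2^n-1}R.$$
The conclusion follows because $4+16\cdot4^n\le24n5^n$. $\square$

**Corollary 4.3.** *Let $z\in X_*$, $r>0$ and $\{x:|x-z|\le r\}\subset\mathring C_h$. Then $x^{N+1}\in X_*$ whenever*
$$s_N>\frac{2K_n}{\alpha r}\max_{|x-z|\le r}D_h^1(x,x^1).$$
*In particular, if $h$ is essentially smooth, an infinite run with $s_k\to\infty$ terminates iff $X_*\cap\mathring C_h\ne\emptyset$.*

**Proof.** Since $\langle v^k,x^{k+1}-z\rangle\ge0$, (2.2) gives $\langle\gamma^1-\gamma^{l+1},z-x\rangle\le D_h^1(x,x^1)$. Maximizing over the ball shows that $rR_N/2$ is at most the displayed maximum, which is finite. Apply Theorem 4.2. An essentially smooth $h$ has no subgradients outside $\mathring C_h$ [Roc70, Thm 26.1], which gives the last assertion. $\square$

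**Remark 4.4.** Corollary 4.3 contains [Kiw95, Thm 6.1], whose hypotheses imply $X_*\subset\mathring C_h$. That theorem also asserts $v^k=0$ for some $k$. This follows for strictly convex kernels differentiable on $X_*$: if $x^k\in X_*$, the first display in the proof of Lemma 2.2 gives $x^{k+1}=x^k$, and so $\gamma^{k+1}=\gamma^k$.

## 5 Termination for boundary solutions

When $X_*$ misses $\mathring C_h$, the preceding bound on $\{\gamma^k\}$ is lost. We shall use either of two conditions instead.

**Assumption 5.1.** For some $\bar c>0$, one of the following holds.

(A) $\operatorname{dist}(\gamma^1,\partial h(z^k))\le\alpha\bar c$ for all $k$.

(B) $X_*$ is affine, and one step of size $\bar c$ can reach it. That is, there are $\bar z\in X_*$ and $\bar\gamma\in\partial h(\bar z)$ with $\gamma^1-\bar\gamma\in\bar c\,\partial f_X(\bar z)$.

For instance, (A) holds for large $\bar c$ if $\{x^k\}$ is bounded and $\partial h$ has a locally bounded selection on $X_*$. If $X_*$ is affine, every affine minorant of $f_X$ is constant on it, so
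$$v^k\perp X_*-X_*\qquad\forall k. \tag{5.1}$$

In the next lemma we divide the subgradients by the elapsed time. Lemma 3.2 then bounds the logarithm of that time.

**Lemma 5.2.** *Let Assumption 5.1 hold and $x^{N+1}\notin X_*$. Suppose there are an $n\times n$ matrix $W$, points $\theta^k\in[-1,1]^n$ and $\kappa\ge1$ such that*
$$\nu^k=W\theta^k,\qquad\sum_{j=1}^k\|W^Tv^j\|_1\le\kappa(\bar c+s_k),\qquad k=1{:}N. \tag{5.2}$$
*Then $\ln(1+s_N/\bar c)\le(48n\kappa)^{2^n}$.*

**Proof.** We first show that
$$\langle\nu^k,\gamma^1-\gamma^{k+1}\rangle\le\bar c. \tag{5.3}$$
Under (A), monotonicity of $\partial h$ bounds the left side by $\langle\nu^k,\gamma^1-\gamma\rangle$ for each $\gamma\in\partial h(z^k)$, and $|\nu^k|\le1/\alpha$. Under (B), (5.1) and monotonicity give
$$\langle\gamma^1-\gamma^{k+1},x^{k+1}-z^k\rangle=\langle\gamma^1-\gamma^{k+1},x^{k+1}-\bar z\rangle\le\langle\gamma^1-\bar\gamma,x^{k+1}-\bar z\rangle\le\bar ce_k.$$

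With $s_0=0$, let
$$\sigma_k=\bar c+s_{k-1},\qquad a_k(\theta)=\bar c+\langle W\theta,\gamma^k-\gamma^1\rangle,\qquad b_k=a_k/\sigma_k,\qquad\tau=\sum_{k=1}^N\frac{c_k}{\sigma_k}.$$
By (5.2), $\|\nabla b_k\|_1\le\kappa$, and $|b_k|\le2\kappa$ on $[-1,1]^n$. For $l>k$, (2.3) gives $a_l(\theta^k)\le a_k(\theta^k)-c_k$. The right side is nonnegative, since $a_{k+1}(\theta^k)\ge0$ by (5.3). As $\sigma_l\ge\sigma_k$, it follows that
$$b_l(\theta^k)\le b_k(\theta^k)-c_k/\sigma_k.$$

Next, $b_k-b_{k+1}=(a_k-a_{k+1}+c_kb_k)/\sigma_{k+1}$. The weights $1/\sigma_{k+1}$ decrease, so (5.2) and summation by parts yield
$$\sum_{k=1}^N\frac{\|W^Tv^k\|_1}{\sigma_{k+1}}\le\kappa\Big(\frac{\bar c}{\sigma_2}+\sum_{k=1}^N\frac{c_k}{\sigma_{k+1}}\Big)\le\kappa(1+\tau).$$
Thus Lemma 3.2 applies with $L=\kappa(1+2\tau)$ and $B=4\kappa$. For $\delta=1/(4\kappa)$ it gives
$$\tau\le\tfrac14+\tfrac12\tau+4\kappa(48n\kappa)^{2^n-1}.$$
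Hence $\tau\le(48n\kappa)^{2^n}$. Finally, $\tau\ge\sum_k\ln(\sigma_{k+1}/\sigma_k)=\ln(1+s_N/\bar c)$. $\square$

**Theorem 5.3.** *Let Assumption 5.1 hold.*

(a) *If the run is infinite and $s_k\to\infty$, then it terminates.*

(b) *Let $f_X(x)=\|Ax-\bar b\|$, where $\|\cdot\|$ is any norm and $Ax=\bar b$ is consistent. If $x^{N+1}\notin X_*$, then $s_N\le M_n\bar c$, where $M_n=\exp\big[(48n^2)^{2^n}\big]$.*

**Proof.** (a) Suppose the run does not terminate. Fix $j$, and let $z=z^j$ under (A) and $z=\bar z$ under (B). In both cases $z\in C_h$. By (2.1), (2.2) and, under (B), (5.1),
$$e_j\sum_{k=1}^l\langle\nu^j,v^k\rangle=\sum_{k=1}^l\langle v^k,x^{j+1}-x^{k+1}\rangle+\sum_{k=1}^l\langle v^k,x^{k+1}-z\rangle\le e_js_l+D_h^1(z,x^1).$$
Together with (2.4), this shows that $\sum_{k=1}^l|\langle\nu^j,v^k\rangle|-3s_l$ is bounded above in $l$.

Choose from $\{\nu^k\}$ a basis of its span. Let $W$ have as columns a large multiple of this basis, padded with zeros. Since $\{\nu^k\}$ is bounded, (5.2) holds for all $k$ with one $\kappa$. Lemma 5.2 then bounds $\{s_N\}$, a contradiction.

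(b) Choose from $\nu^1,\dots,\nu^N$ a basis of their span with maximal volume (the usual Auerbach choice), and pad it with zeros to form $W$. By Cramer's rule, each $\nu^k$ lies in $W[-1,1]^n$. Moreover, $|\langle\nu^j,v^k\rangle|\le c_k\|A\nu^j\|=c_k$ for all $j,k\le N$. Apply Lemma 5.2 with $\kappa=n$. $\square$

**Corollary 5.4.** *Let $X_*$ be affine. For an infinite run with $s_k\to\infty$, the following are equivalent:*

(i) *the run terminates;*

(ii) *$\gamma^1-\bar\gamma\perp X_*-X_*$ for some $\bar z\in X_*$ and $\bar\gamma\in\partial h(\bar z)$;*

(iii) *condition* (B) *holds for some $\bar c>0$.*

*In particular, if $X_*=\{z\}$, the run terminates iff $\partial h(z)\ne\emptyset$.*

**Proof.** By (5.1), (i) implies (ii). Under (ii), any $\bar c>|\gamma^1-\bar\gamma|/\alpha$ satisfies
$$\langle\gamma^1-\bar\gamma,x-\bar z\rangle\le|\gamma^1-\bar\gamma|\operatorname{dist}(x,X_*)\le\bar c\,[f_X(x)-f_*]\quad\forall x,$$
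which is (iii). Theorem 5.3(a) shows that (iii) implies (i). $\square$

**Example 5.5.** For nonaffine $X_*$, a terminating single step is not enough. Let $X=\mathbb R^2$ and $f(x)=\max\{|x_2|,\frac72x_2-x_1\}$. This polyhedral function has a sharp minimum on $X_*=[0,\infty)\times\{0\}$. Let $h(x)=|x|^2/2-2\sqrt{x_1x_2}$ with $C_h=\mathbb R_+^2$. Runs exist for all stepsizes, since $f$ is finite and $h$ is strongly convex.

Start from $x^1=(1,4)$, $\gamma^1=(-1,\frac72)$. Since $(-1,-1)\in\partial h(0)$, one step of size $\frac92$ reaches $0$. But $c_1=1$ gives $x^2=(1,1)$ and $\gamma^2=0$. Subgradients of $f$ have nonpositive first components, so $\gamma_1^k\ge0$ for $k\ge2$. On $X_*$, the kernel has subgradients only at $0$, and their first components are negative. Hence this run never terminates, whatever the later stepsizes.

We close this section with the multiplier methods of [Kiw95, §7]. These apply BPM to the negative dual functional $q$ of a convex program, with kernel $h_+=h+\delta_{\mathbb R_+^m}$.

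**Corollary 5.6.** *Consider [Kiw95, Alg. 7.4], under the standing assumptions made there, with zero errors and $s_k\to\infty$. Suppose $q$ has a sharp minimum and $h$ is a $B$-function with $\mathbb R^m_+\subset\mathring C_h$. Then, for any shifts allowed by [Kiw95, (7.7)], the multipliers $\pi^k$ minimize $q$ for all large $k$.*

**Proof.** By [Kiw95, (7.4)–(7.5)], the multipliers and shifts form a run for $q$ and $h_+$. By [Kiw95, Thm 8.3], $\{\pi^k\}$ converges. So $\{z^k\}$ lies in a compact subset of $\mathbb R_+^m$, on which $\partial h\subset\partial h_+$ is nonempty and bounded [Roc70, Thm 24.7]. Thus (A) holds, and Theorem 5.3(a) applies. $\square$

**Remark 5.7.** The corresponding result [Kiw95, Thm 8.7] requires a smooth kernel, maximal shifts and $\inf_kc_k>0$. It also yields an optimal primal iterate, which Corollary 5.6 does not assert.

## 6 Lower bounds

We now construct slow runs. They are built backwards in time, with each subgradient represented by an affine function on a polytope. As in the Klee–Minty construction [KlM72], a long path is obtained by repeatedly using a path of lower dimension.

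**Definition 6.1.** A *climb* on a polytope $Q$ is a sequence $(b_k,\theta^k)_{k=0}^N$, $N\ge1$, of affine functions and points of $Q$ such that
$$b_k(\theta^k)\ge\max\{0,b_0(\theta^k),\dots,b_{k-1}(\theta^k)\},\qquad k=0{:}N, \tag{6.1}$$
and $t_k:=(b_{k+1}-b_k)(\theta^k)>0$ for $k<N$. We call $a_k=b_{k+1}-b_k$ a *move* at $\theta^k$ with *gain* $t_k$. The gain of the climb is $\sum t_k$. A *ladder* is a climb with $b_0=0$, $b_N=1$ and all $|b_k|\le1$ on $Q$.

A move $a$ at $\bar\theta$ with gain $t$ has *type* $(\lambda,\epsilon)$ if
$$a=a^0+\langle\sigma,\cdot-\bar\theta\rangle,\qquad(1-\lambda)t\le a^0\le t\ \text{ on }Q,\qquad\|\sigma\|_1\le\epsilon t. \tag{6.2}$$
A climb has type $(\lambda,\epsilon)$ if all its moves do.

Positive constants have type $(0,0)$, and positive scaling preserves types. Type $(2,0)$ means that $|a|\le t$ on $Q$. Climbs of this type give runs.

**Lemma 6.2.** *Let $Q\subset\mathbb R^{n-1}$ be a polytope with nonempty interior. Let $X=\mathbb R^n$, and let $f$ be the norm with unit ball $\operatorname{conv}\{\pm(\theta,1):\theta\in Q\}$. Identify $y\in\mathbb R^n$ with the function $\theta\mapsto\langle y,(\theta,1)\rangle$, so that the dual norm is $\|y\|_*=\max_Q|y|$.*

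*Given $\epsilon>0$ and a climb $(b_k,\theta^k)_{k=0}^N$ of type $(2,0)$ and gain $G$, there are a strongly convex $C^\infty$ kernel $h$ with $\nabla h(0)=0$ and a run of $N'$ equal steps such that*
$$x^{N'+1}\ne0,\qquad s_{N'}\ge G,\qquad\|\gamma^1\|_*\le\|b_N\|_*+\epsilon,\qquad\max_k\|\gamma^k\|_*\le\max_k\|b_k\|_*+\epsilon.$$

**Proof.** Let $c=\epsilon/(N+1)$. Add $c$ to $b_0$. Add to each move a constant in $(0,c]$ that makes its gain a multiple of $c$. This changes each function by at most $\epsilon$ and makes (6.1) strict.

Split each move into equal moves of gain $c$ at the same point. The inserted functions are proper convex combinations of consecutive ones, so (6.1) remains strict. Denote the new climb by $(y^k,\theta^k)_{k=0}^{N'}$, and let $y^{-1}=0$. It still has type $(2,0)$.

We choose numbers $V_k$ and points $\hat x^k$ so that, among the functions $\langle y^j,\cdot\rangle-V_j$, the $k$th is strictly largest at $\hat x^k$. Begin with $V_{-1}=0$ and $\hat x^{-1}=0$. For $k\ge0$, first take $V_k$ so large that the property is preserved at the earlier points. Then take $\hat x^k$ to be a large positive multiple of $(\theta^k,1)$; this works because (6.1) is strict.

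For small $\eta>0$, the strongly convex function
$$x\mapsto\max_k\{\langle y^k,x\rangle-V_k+\eta|x-\hat x^k|^2\}$$
equals its $k$th piece near $\hat x^k$. Let $h$ be its convolution with a smooth even probability density of small support. Then $\nabla h(\hat x^k)=y^k$ for $k=-1{:}N'$.

For $0\le k<N'$, the vector $(y^{k+1}-y^k)/c$ has dual norm $1$ and takes the value $1$ at $(\theta^k,1)$. Hence it lies in $\partial f(\hat x^k)$. So $\hat x^{N'},\dots,\hat x^0$ is the required run. $\square$

Let $\Theta:\hat Q\to Q$ be an affine map of one polytope onto another. Consider a move $a$ on $Q$ at $\bar\theta$ with gain $t$. A *replacement* of this move is a climb on $\hat Q$ from $0$ to $a\circ\Theta$ whose points lie in the fibre $\Theta^{-1}(\bar\theta)$, and whose functions are at most $t$ on that fibre. The next lemma is proved in the Appendix.

**Lemma 6.3.** *Let $(b_k,\theta^k)_{k=0}^N$ be a climb on $Q$ in which each move $a_k$ has a replacement of gain at least $Gt_k$. For every $\epsilon>0$ there is a climb on $\hat Q$ from $b_0\circ\Theta$ to $b_N\circ\Theta+\epsilon$ with gain at least $G\sum t_k$. Its functions are bounded in absolute value by $\max_k\max_Q|b_k|+\epsilon$. Its moves are positive constants, or positive multiples of moves of the replacements, made at the same points.*

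**Lemma 6.4.** *Given ladders on $Q$ and $Q'$ with gains $G$ and $G'$, there is a ladder on $Q\times Q'$ with gain at least $\frac34GG'$. Each of its moves is a positive constant or a positive multiple of*
$$a(\theta)+\frac tG\cdot\frac{a'(\theta')-t'}{t'}\qquad\text{at }(\bar\theta,\bar\theta'), \tag{6.3}$$
*where $a$ and $a'$ are moves of the two ladders at $\bar\theta$ and $\bar\theta'$, with gains $t$ and $t'$.*

**Proof.** Fix $a'$. As $a$ runs through the first ladder, the moves (6.3), multiplied by $t'$, sum to $a'$. On the fibre $\theta'=\bar\theta'$ they reproduce the first ladder scaled by $t'$. So they form a replacement of $a'$ with gain $Gt'$. Apply Lemma 6.3 with $\epsilon=\frac13$, and multiply all functions by $\frac34$. $\square$

**Lemma 6.5.** *Let $\Delta=\{\xi\in\mathbb R_+^3:\xi_1+\xi_2+\xi_3\le1\}$. For all integers $m,d\ge0$, there is a ladder on $\Delta^m\times[0,1]^d$ of type $(\frac32,8d/3^m)$ with gain at least $3^m2^{2^d-1}$.*

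**Proof.** We use two elementary ladders. The first is on $\Delta$. Its moves are the four barycentric coordinates, each made at the vertex where it equals $1$. Its gain is $4$.

The second is on $[0,1]$ and depends on an integer $q\ge1$. Let
$$T_{ij}(\theta)=\theta^2-(\theta-i/q)^2+j/q^2.$$
List these affine functions for $j=0{:}2q^2-1$, letting $i$ rise from $0$ to $q$ for even $j$ and fall from $q$ to $0$ for odd $j$. Attach to each function the point $i'/q$, where $i'$ is the first index of its successor. Attach $0$ to the last one, and append the constant $3$, with any point.

To check (6.1), suppose first that $i'\ne i$. At the attached point, $T_{ij}$ equals $\theta^2+(j-1)/q^2\ge0$, and no earlier function exceeds this value. At the end of a sweep, it equals $\theta^2+j/q^2$ there, and (6.1) holds again. There are $2q^3$ nonconstant moves, each with gain $1/q^2$ and slope $\pm2/q$. All functions lie between $-1$ and $3$. Dividing by $3$ gives a ladder with gain at least $2q/3$, whose moves $a'$ satisfy $|\nabla a'|\le2qt'$.

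Now start from the ladder $0,1$ on a single point, and apply Lemma 6.4 $m$ times with $Q'=\Delta$. Each application at least triples the current gain $G$. By (6.3), it increases $\lambda$ by at most $1/G$. We obtain gain at least $3^m$ and type $(\frac32,0)$.

Next, for $i=0{:}d-1$, apply Lemma 6.4 with $Q'=[0,1]$ and $q=2^{2^i+1}$. If the current gain is $G\ge3^m2^{2^i-1}$, the new gain is at least $qG/2\ge3^m2^{2^{i+1}-1}$. By (6.3), the second parameter of the type increases by at most $2q/G\le8/3^m$. $\square$

The terms $\langle\sigma,\cdot-\bar\theta\rangle$ in (6.2) can be absorbed using only two more variables.

**Lemma 6.6.** *Let $Q\subset[0,1]^D$ be a polytope. Let $u_j\in\mathbb R^2$ be the unit vector at angle $\pi j/(2D)$, and define*
$$r_i(\theta)=1+\theta_i/D^2,\qquad r_{D+i}(\theta)=1+(1-\theta_i)/D^2,\qquad i=1{:}D,$$
$$\hat Q=\{(\theta,\zeta)\in Q\times\mathbb R^2:|\langle u_j,\zeta\rangle|\le r_j(\theta),\ j=1{:}2D\}.$$
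*Every move on $Q$ of type $(\frac32,1/(8D^2))$ and gain $t$ has a replacement on $\hat Q$ of type $(2,0)$ and gain at least $t$.*

**Proof.** Write the move as in (6.2), and let $\bar r_j=r_j(\bar\theta)\in[1,1+D^{-2}]$. Since $\cos(\pi/(2D))\le1-D^{-2}$, the points $(\bar\theta,\pm\bar r_ju_j)$ lie in $\hat Q$. At these points consider the moves
$$A_j^\pm(\theta,\zeta)=\pm\langle u_j,\zeta\rangle-r_j(\theta)+2\bar r_j.$$
They have gain $2\bar r_j$ and take values in $[-2,2\bar r_j]$, so they have type $(2,0)$. They are nonnegative on the fibre $\theta=\bar\theta$.

For each $i$ with $\sigma_i\ne0$, let $j=i$ if $\sigma_i<0$ and $j=D+i$ if $\sigma_i>0$. Use the two moves $\frac12D^2|\sigma_i|A_j^\pm$. Altogether these sum to $\langle\sigma,\theta-\bar\theta\rangle+\tau$, where
$$0\le\tau\le2D^2\|\sigma\|_1\le t/4.$$
Finish with the move $a^0-\tau$ at $(\bar\theta,0)$. Its gain is $t-\tau\ge\frac34t$, and its values lie in $[-\frac34t,t-\tau]$, so it also has type $(2,0)$.

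These moves sum to $a$ and are nonnegative on the fibre, so they form a replacement. Each attains its maximum at its own point, so the total gain is at least $t$. $\square$

**Theorem 6.7.** *Let $m=\lceil\log_3(64n^3)\rceil$, and suppose $d:=n-3m-4\ge0$. There is a polyhedral norm $f\ge|\cdot|/n$ on $X=\mathbb R^n$ with the following property. Each of the statements below holds for some strongly convex $C^\infty$ kernel and some run with constant stepsize and $x^{N+1}\notin X_*$:*

(a) *$\alpha s_N\ge2^{2^d}R_N$, where $\alpha=1/n$;*

(b) *one step of size $\bar c>0$ from $(x^1,\gamma^1)$ reaches $X_*$, and yet $s_N\ge2^{2^{2^d}}\bar c$.*

**Proof.** Let $K=3^m\ge64n^3$, $D=n-3$ and $Q=\Delta^m\times[0,1]^{d+1}\subset[0,1]^D$. Form $\hat Q\subset\mathbb R^{n-1}$ as in Lemma 6.6, and let $f$ be the norm that Lemma 6.2 associates with $\hat Q$.

On $\hat Q$ we have $|\zeta|^2\le8$, since $u_D\perp u_{2D}$. Hence $|(\theta,\zeta,1)|\le n$ and $f\ge|\cdot|/n$. Also $\hat Q\supset[0,\frac13]^{n-1}$, so $|y|\le7\|y\|_*$. Note that
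$$(8d+14)/K\le1/(8D^2). \tag{6.4}$$
Let $(b_k,\theta^k)_{k=0}^J$ be the ladder of Lemma 6.5, with gain $G\ge K2^{2^d-1}$.

(a) Regard this as a ladder on $Q$ that ignores the last coordinate. By (6.4), we may apply Lemma 6.6, and then Lemmas 6.3 and 6.2 with $\epsilon=\frac12$. The resulting run has $s_N\ge G$ and $\|\gamma^k\|_*\le2$. Thus $R_N\le28$ and $s_N/n\ge2^{2^d}R_N$.

(b) We shrink the ladder as it is climbed. Let $\omega$ denote the last coordinate of $Q$, and let $\eta=2/K$. Define
$$\mu_0=1,\qquad\mu_{k+1}=\frac{\mu_k}{1+\eta t_k},\qquad b_k'(\theta,\omega)=\mu_k\,[b_k(\theta)-\omega].$$
Attach to $b_k'$ the point $(\theta^k,b_k(\theta^k))\in Q$. There $b_k'$ vanishes and its predecessors are nonpositive, so (6.1) holds. The moves are
$$b_{k+1}'-b_k'=\mu_{k+1}\big[a_k-\eta t_k(b_k-\omega)\big],$$
with gains $\mu_{k+1}t_k=(\mu_k-\mu_{k+1})/\eta$. Since $|b_k|\le1$ on a cube of side $\frac13$, we have $\|\nabla b_k\|_1\le6$. Hence the new climb has type $(\frac32,(8d+14)/K)$.

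As $t_k\le1$, we have $1+\eta t_k\ge2^{\eta t_k}$. Therefore
$$\max_Q|b_J'|=\mu_J\le2^{-\eta G}\le\beta:=2^{-2^{2^d}},$$
whereas the gain is $(1-\mu_J)/\eta\ge3$.

By (6.4), we may apply Lemma 6.6, and then Lemmas 6.3 and 6.2 with $\epsilon=\beta$. We get a run with $s_N\ge3$, $\|\gamma^1\|_*\le3\beta$ and $\nabla h(0)=0$. For $\bar c=3\beta$ we have $\gamma^1-\nabla h(0)\in\bar c\,\partial f(0)$. So one step of size $\bar c$ reaches $0$, while $s_N\ge\bar c/\beta$. $\square$

**Remark 6.8.** Since $d=n-O(\log n)$, Theorems 4.2, 5.3(b) and 6.7 prove (1.3). The kernels and stepsizes of Theorem 6.7 satisfy the hypotheses of [Kiw95, Thm 6.1]. Thus the growth of the constants is already present in the smooth setting.

## A Appendix

**Proof of Lemma 3.1.** For $A=Q$ and $A=S$, the function $\mu_A(\tau)=\min_A(\phi+\tau a)$ is concave and Lipschitz. Where it is differentiable, $\mu_A'(\tau)=a(\theta)$ for every minimizer $\theta$.

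Let $\theta$ minimize $\phi+\tau a$ over $Q$, and let $\theta'$ minimize it over $S$. Choose a closed cell of the grid containing $\theta$. Since $\theta'$ is not interior to this cell, the segment $[\theta,\theta']$ meets the boundary of the cell at a point $\theta''\in S$. By convexity, $\theta''$ is also a minimizer over $S$, and $\|\theta''-\theta\|_\infty\le2/m$. Thus $|\mu_S'-\mu_Q'|\le2\|\nabla a\|_1/m$ almost everywhere. Integrate over $[0,1]$. $\square$

**Proof of Lemma 6.3.** Choose an integer $q\ge1$ such that all functions of all replacements are bounded in absolute value by $q\epsilon/N$ on $\hat Q$. Let $\hat b_k=b_k\circ\Theta+k\epsilon/N$.

To pass from $\hat b_k$ to $\hat b_{k+1}$, perform $q$ times the moves of the replacement of $a_k$, scaled by $1/q$. Then make the constant move $\epsilon/N$ at any point of $\Theta^{-1}(\theta^k)$. Each function occurring in this stage differs by at most $\epsilon/N$ from
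$$(b_k+\lambda a_k)\circ\Theta+k\epsilon/N$$
for some $\lambda\in[0,1]$. This gives the asserted bound on the functions. The assertions on the moves and the gain are immediate.

It remains to check (6.1). By the same estimate, all functions up to $\hat b_k$ are at most $\max_{j\le k}b_j\circ\Theta+k\epsilon/N$. On the fibre $\Theta^{-1}(\theta^k)$, this bound equals $\hat b_k$ and is nonnegative. So the first repetition starts from a function that, on this fibre, is constant and majorizes $0$ and all its predecessors.

By the definition of a replacement, (6.1) then holds throughout this repetition, and its last function has the same majorizing property. Induction covers the other repetitions and the constant move. Finally, attach to $\hat b_N$ any point of $\Theta^{-1}(\theta^N)$. $\square$
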